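# Sharp Approximation Thresholds for Distributionally Robust Expected Residual Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust expected residual minimization (DRERM) selects a point for a stochastic variational inequality by minimizing the worst expected regularized gap over all distributions with given mean and covariance. We study how well this model can be solved in polynomial time for affine, strongly monotone problems. For complementarity problems, the best approximation factor for the optimal value is exactly $\max\{2,1/(2\alpha\beta)\}$ unless P = NP, where $\alpha$ is the regularization parameter and $\beta$ is the monotonicity modulus. A convex quadratic program attains this factor. When the model is convex, a decision within a factor $1.99$ can nevertheless be found, so good decisions are easier to find than to certify. For the convex model on boxes we obtain the factor $O(\log n)$, which is optimal up to $\log\log n$ under the exponential time hypothesis. On polytopes, the same hypothesis excludes the factor $n^{c/\log\log n}$.

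**AMS classification:** 90C33; 90C15; 68Q17

## 1. Introduction

Let $S\subset\mathbb R^n$ be a nonempty polyhedron and let $\xi$ be a random vector in $\mathbb R^m$. The stochastic variational inequality problem asks for $x\in S$ such that, almost surely,

$$\langle F(x,\xi),y-x\rangle\ge0\qquad\forall y\in S. \tag{1}$$

For $S=\mathbb R^n_+$ this is the stochastic complementarity problem.

A single point rarely solves (1) for almost every $\xi$. Expected residual minimization (ERM), introduced by Chen and Fukushima [6] and developed for (1) in [1, 7], therefore minimizes the expectation of a merit function. A standard choice is the regularized gap function [11],

$$f_\alpha(x,\xi):=\max_{y\in S}\Big\{\langle F(x,\xi),x-y\rangle-\frac1{2\alpha}\|x-y\|^2\Big\}. \tag{2}$$

ERM requires both a known distribution and numerical integration. To remove these requirements, and following work of Zhu et al. [22], Hori, Yamakawa and Yamashita [15] proposed the model

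$$\text{(DRERM)}\qquad \mathrm{OPT}:=\inf_{x\in S}\Psi(x),\qquad \Psi(x):=\sup_{P\in\mathscr P}\mathbb E_P[f_\alpha(x,\xi)].$$

We work in their affine setting, with known mean and unrestricted support. Uncertain means are discussed in Remark 3.

**Assumption 1.** All data are rational, and the following hold.

(i) $F(x,\xi)=M(\xi)x+q(\xi)$, where $M$ and $q$ are affine, and $v^\top M(\xi)v\ge\beta\|v\|^2$ for all $v$ and $\xi$, with $\beta>0$.

(ii) $\mathscr P$ consists of all distributions on $\mathbb R^m$ with mean $\mu_0$ and covariance at most $\Sigma_0\succ O$.

Put $\theta:=2\alpha\beta$. If $\theta\ge1$, every function under the maximum in (2) is convex in $x$, and so (DRERM) is convex [1, 15].

Hori et al. derived a nonlinear semidefinite program (NSDP) and stated that it solves (DRERM) exactly when the support is unrestricted. That statement is incorrect, although their upper bound is valid (Remark 1). This reopens the question behind their paper: how well can (DRERM) be solved efficiently? Exact evaluation is NP-hard for several related moment problems [4, 14, 21], but those results do not determine approximation factors for (DRERM).

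We distinguish two tasks.

- A *$\rho$-solution* is a point $x\in S$ with $\Psi(x)\le\rho\,\mathrm{OPT}+\epsilon$.
- A *$\rho$-bound* is a number $u$ with $\mathrm{OPT}\le u\le\rho\,\mathrm{OPT}+\epsilon$.

A *conservative $\rho$-approximation* is a pair $(x,u)$ with $\Psi(x)\le u\le\rho\,\mathrm{OPT}+\epsilon$, and it accomplishes both. Polynomial time means polynomial in the input length and $\log(1/\epsilon)$. We prove the following.

| Feasible set | Task | Achievable factor | Intractable factor |
|---|---|---|---|
| $\mathbb R^n_+$, any fixed $\theta>0$ | bound | $\max\{2,1/\theta\}$ | every smaller constant |
| $\mathbb R^n_+$, fixed $\theta\le1/2$ | solution | $1/\theta$ | every smaller constant |
| $\mathbb R^n_+$, convex model | solution | $1.99$ | every constant below $9/8$ |
| bounded box, convex model | either | $O(\log n)$ | $c\log n/\log\log n$ |
| polytope, convex model | either | $O(n)$ | $n^{c/\log\log n}$ |

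The first three lower bounds assume P ≠ NP. The last two assume the exponential time hypothesis (ETH), which states that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [16]. In these two rows, P ≠ NP alone excludes every constant factor.

The main difficulty in the lower bounds is that a reduction must write down the covariance of a bad distribution without knowing the distribution. Following Kilian and Naor [17], we use zero-knowledge encodings for this. We then amplify the gap by an elementary tensor product argument, whose only deep ingredient is the PCP theorem.

Section 2 gives the algorithms, Section 3 proves the lower bounds, and Section 4 lists what remains open.

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms. The vectors $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$ are defined componentwise. Logarithmic bounds are stated for $n\ge2$.

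## 2. Approximation of distributionally robust ERM

We begin with two normalizations. Every rational positive semidefinite matrix can be written in polynomial time as $AA^\top$ with $A$ rational. To do so, compute an $LDL^\top$ factorization, write each diagonal entry $a/b$ as $ab/b^2$, and split $ab$ into squares using its binary expansion. Substituting $\mu_0+A\xi$ for $\xi$, where $AA^\top=\Sigma_0$, we may assume

$$\mathscr P=\{P\mid \mathbb E_P[\xi]=0,\ \mathbb E_P[\xi\xi^\top]\preceq I\}.$$

Replacing $F$ by $\alpha F$, we may also assume $\alpha=1$. We write

$$f:=f_1,\qquad F(x,\xi)=\bar F(x)+C(x)\xi .$$

The function $f$ is convex in $\xi$, so adding independent centered noise cannot decrease its expectation. The supremum in $\Psi$ may therefore be restricted to covariance exactly $I$.

### 2.1. Complementarity problems

Let $S=\mathbb R^n_+$. For $\lambda\ge0$, put $T:=x-F(x,\xi)+\lambda$. Direct calculation gives

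$$f=\langle F,x\rangle-\tfrac12\|x\|^2+\tfrac12\|(T-\lambda)_+\|^2,$$

$$\omega:=\tfrac12\|F-\lambda\|^2+\langle\lambda,x\rangle=\langle F,x\rangle-\tfrac12\|x\|^2+\tfrac12\|T\|^2. \tag{3}$$

Thus $f\le\omega$, with equality for $\lambda=(F-x)_+$. Fixing $\lambda=(\bar F(x)-x)_+$ and taking expectations yields

$$\Psi(x)\le f(x,0)+\tfrac12\|C(x)\|_F^2. \tag{4}$$

For the opposite inequality, let $p$ be a positive integer. Let $X_p$ equal $p$ with probability $1/(p^2+1)$ and $-1/p$ otherwise. This variable has mean zero and variance one.

**Lemma 2.1.** *Let $x\ge0$, and let $\eta$ be a finitely supported random vector with $\mathbb E[\eta\eta^\top]\preceq I$. Then*

$$\Psi(x)\ge f(x,0)+\tfrac12\mathbb E\|(C(x)\eta)_-\|^2. \tag{5}$$

*In particular,*

$$\Psi(x)\ge f(x,0)+\tfrac14\|C(x)\|_F^2. \tag{6}$$

*Proof.* With $X_p$ independent of $\eta$, the law of $X_p\eta$ belongs to $\mathscr P$. Put $v=(C(x)\eta)_-$. The choice $y=x+pv$ in (2) gives

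$$f(x,p\eta)\ge\tfrac12p^2\|v\|^2-p\langle\bar F(x),v\rangle .$$

Moreover, $f(x,-\eta/p)\to f(x,0)$. Letting $p\to\infty$ proves (5). For (6), take $\eta$ uniform on the vectors $\pm\sqrt m\,e_j$. ∎

Let $\tau:=\min\{\theta,1\}$ and consider

$$\text{(QP)}\qquad\min_{x\ge0,\ \lambda\ge0}\ Q(x,\lambda):=\frac1{2\tau}\|\bar F(x)-\lambda\|^2+\langle\lambda,x\rangle+\frac12\|C(x)\|_F^2 .$$

**Theorem 2.2.** *Let $S=\mathbb R^n_+$. Then (QP) is a convex quadratic program, and its optimal point and value form a conservative $\max\{2,1/\theta\}$-approximation of (DRERM).*

*Proof.* Put $v=M(0)x-\lambda$. The quadratic part of the first two terms of $Q$ is

$$\frac1{2\tau}\|v\|^2-\langle v,x\rangle+x^\top M(0)x\ \ge\ \frac1{2\tau}\|v-\tau x\|^2 .$$

Since $C$ is affine, $Q$ is convex. Rescaling (3) gives

$$\min_{\lambda\ge0}Q(x,\lambda)=f_{1/\tau}(x,0)+\tfrac12\|C(x)\|_F^2.$$

We have $f\le f_{1/\tau}\le f/\tau$, where the second inequality follows by using $x+\tau(y-x)$ in place of $y$ in (2). Hence (4) and (6) give

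$$\Psi(x)\le\min_{\lambda\ge0}Q(x,\lambda)\le\max\{2,1/\tau\}\Psi(x).\qquad∎$$

**Remark 1.** The program (NSDP′) of [15] minimizes the expectation of a quadratic majorant of $\omega$. Since $\omega$ is itself quadratic in $\xi$, in the present setting this program has the same value as (QP) when $\theta\ge1$.

It is not exact. For $S=\mathbb R^2_+$ and $F(x,\xi)=x+(\xi,-\xi)$, we have $f(0,\xi)=\xi^2/2$. Thus $\mathrm{OPT}=1/2$, while (QP) has value $1$. This contradicts [15, Theorem 2.13]. The error is in [15, Lemma 2.2], where a multiplier that depends on $\xi$ is treated as independent of $\xi$. Theorem 3.4 will show that the factor $2$ is nonetheless the best possible.

### 2.2. A better solution on the central path

Let $S=\mathbb R^n_+$ and $\theta\ge1$. Let $(\hat x,\hat\lambda)$ solve (QP), with value $\hat Q$. If $\hat Q=0$, then $\hat x$ is optimal for (DRERM). Otherwise, with $C_i$ denoting the $i$-th row of $C$, put

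$$w_i:=\tfrac12\|C_i(\hat x)\|^2+\frac{\hat Q}{100n},$$

and let $(x^0,\lambda^0)$ solve

$$\text{(BP)}\qquad\min_{x\ge0,\ \lambda>0}\ Q(x,\lambda)-\frac1{200}\sum_iw_i\log\lambda_i .$$

The choice $y=x/2$ in (2) gives $f(x,0)\ge\|x\|^2/8-O(\|x\|)$, so (BP) has bounded level sets. Its objective is strongly convex on them, because $Q$ is positive definite in $x$ and the barrier is strongly convex in $\lambda$. These bounds, and the Lipschitz constant of $\Psi$ there, have polynomial bit length. Hence $x^0$ can be computed to the required accuracy in polynomial time [12].

**Theorem 2.3.** *If $S=\mathbb R^n_+$ and $\theta\ge1$, then $\Psi(x^0)\le1.99\,\mathrm{OPT}$.*

*Proof.* By homogeneity, assume $\hat Q=1$. For $P$ with mean zero and covariance $I$, write $\|T\|_P^2=\mathbb E_P\|T\|^2$. By (3),

$$Q=\langle\bar F(x),x\rangle-\tfrac12\|x\|^2+\tfrac12\|T\|_P^2,\qquad Q-\mathbb E_P[f]=\sum_i\mathbb E_P[\phi_{\lambda_i}(T_i)], \tag{7}$$

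where $\phi_\lambda(t):=\frac12\big(t^2-(t-\lambda)_+^2\big)$. The function $\sqrt{2\phi_\lambda(t)}$ is $1$-Lipschitz in $t$. Also, $\phi_\lambda(t)$ is nonnegative, nondecreasing and concave in $\lambda\ge0$, so

$$\phi_{r\lambda}(t)\le\max\{1,r\}\,\phi_\lambda(t)\qquad(r\ge0). \tag{8}$$

Since $\theta\ge1$, the function $\langle\bar F(x),x\rangle-\frac12\|x\|^2$ is convex. The optimality conditions of (QP) and (BP) therefore give, for all $x,\lambda\ge0$,

$$\tfrac12\|C(x)-C(\hat x)\|_F^2\le Q(x,\lambda)-1, \tag{9}$$

$$\tfrac12\|T-T^0\|_P^2+\frac1{200}\sum_iw_i\frac{\lambda_i}{\lambda_i^0}\le Q(x,\lambda)-Q^0+0.0051. \tag{10}$$

Here superscripts indicate the point of evaluation. Applying (10) at $(\hat x,\hat\lambda)$ shows that $1\le Q^0\le1.0051$.

Suppose that some $x^*\ge0$ satisfies $\Psi(x^0)>1.99\,\Psi(x^*)$, and put $\lambda^*=(\bar F(x^*)-x^*)_+$. By (6), $1\le Q^*\le2\Psi(x^*)$. Together with $\Psi(x^0)\le Q^0$, this gives

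$$\Psi(x^*)<0.5051,\qquad Q^*<1.0102,\qquad\Psi(x^0)>0.995 .$$

Choose $P$ with covariance $I$ and $\mathbb E_P[f(x^0,\xi)]>0.995$. Put

$$d_i=\mathbb E_P[\phi_{\lambda^0_i}(T^0_i)],\qquad g_i=\big(2\mathbb E_P[\phi_{\lambda^*_i}(T^*_i)]\big)^{1/2},\qquad r_i=\lambda_i^*/\lambda_i^0 .$$

From (7), (9) and (10),

$$\sum_id_i\le0.0101,\qquad\sum_ig_i^2\ge0.9898,\qquad\sum_iw_ir_i\le3.06,$$

$$\|T^*-T^0\|_P^2+\|C(x^*)-C(\hat x)\|_F^2\le0.051 .$$

The Lipschitz property and (8) imply

$$g_i\le\sqrt{2\max\{1,r_i\}d_i}+\|T_i^*-T_i^0\|_P.$$

If $r_i>1$, then $\lambda_i^*>0$, so $T_i^*$ has mean zero. In this case we also have

$$g_i\le\|C_i(x^*)\|\le\sqrt{2w_i}+\|C_i(x^*)-C_i(\hat x)\|.$$

Since $\min\{r_id_i,w_i\}\le\sqrt{w_ir_id_i}$, every $i$ satisfies

$$g_i\le\sqrt{2\big(d_i+\sqrt{w_ir_id_i}\big)}+\max\big\{\|T_i^*-T_i^0\|_P,\ \|C_i(x^*)-C_i(\hat x)\|\big\}.$$

The Minkowski and Cauchy–Schwarz inequalities now give

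$$0.99<\|g\|\le\sqrt{2\big(0.0101+\sqrt{3.06\cdot0.0101}\big)}+\sqrt{0.051}<0.84,$$

a contradiction. ∎

### 2.3. Boxes and polytopes

Let $S$ be bounded. By moment duality [8, Lemma 1], $\Psi(x)$ is the infimum of $y_0+\operatorname{tr}Y$ over all quadratic majorants $y_0+y^\top\xi+\xi^\top Y\xi$ of $f(x,\cdot)$. Such a majorant is nonnegative at $-\xi$, so $y^\top\xi\le y_0+\xi^\top Y\xi$. Consequently, the value of

$$\text{(SIP)}\qquad\inf\ y_0+\operatorname{tr}Y\quad\text{s.t.}\quad x\in S,\quad f(x,\xi)\le y_0+\xi^\top Y\xi\quad\forall\xi$$

lies between $\mathrm{OPT}$ and $2\,\mathrm{OPT}$.

We separate its constraints approximately. For boxes, we combine semidefinite rounding in the spirit of Nesterov [18] with a choice among logarithmically many scales.

**Lemma 2.4.** *Given $x\in S$, $y_0>0$ and $Y\succ O$, one can in polynomial time either find a violated constraint of (SIP) or conclude that*

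$$f(x,\xi)\le\kappa\,(y_0+\xi^\top Y\xi)\qquad\forall\xi .$$

*Here $\kappa=O(n)$ for polytopes and $\kappa=O(\log n)$ for boxes.*

*Proof.* Change variables so that $Y=I$. Projecting $\xi$ onto the row space of $C(x)$, we may assume $m\le n$. Since $S$ is bounded, $f$ grows at most linearly in $\xi$. It therefore suffices to consider polynomially many radii $R=2^j\sqrt{y_0}$, $j\ge0$. The square roots and semidefinite optima below can be replaced by rational approximations, which affects only the absolute constants.

*Polytopes.* Test all points $\pm Re_j$. Every $\xi$ lies in their convex hull for some radius with $R^2\le y_0+4n\|\xi\|^2$. If no test gives a violation, convexity yields $f(x,\xi)\le2y_0+4n\|\xi\|^2$.

*Boxes.* Here $f(x,\xi)=\sum_ih_i(c_i^\top\xi)$, with each $h_i$ convex and nonnegative. Put $\psi_i(t)=h_i(t)+h_i(-t)$, which is convex and nondecreasing for $t\ge0$. Let $J=\lceil\log_2\sqrt m\rceil$ and $t_{ij}=2^{-j}R\|c_i\|$ for $0\le j\le J$. For each radius, solve

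$$\begin{aligned}\Omega:=\max_{\pi\ge0,\ X}\ &\sum_{i,j}\pi_{ij}\psi_i(t_{ij})\\ \text{s.t.}\ &\sum_j\pi_{ij}\le1,\quad\sum_j\pi_{ij}t_{ij}^2\le c_i^\top Xc_i\quad\forall i,\\ &X\succeq(R^2/m)I,\quad\operatorname{tr}X\le5R^2.\end{aligned}$$

If $\|\xi\|\le R$, then $f(x,\xi)\le\Omega$. To see this, take $X=4\xi\xi^\top+(R^2/m)I$ and round each $|c_i^\top\xi|$ up to the nearest $t_{ij}$.

For an optimal $X$, put

$$\sigma_i^2=c_i^\top Xc_i,\qquad a_i=\sum_{k=0}^J4^{-k}\psi_i(2^k\sigma_i).$$

If $c_i\ne0$, then $t_{ij}\le2^J\sigma_i$, and monotonicity gives $\psi_i(t_{ij})\le a_i(1+4t_{ij}^2/\sigma_i^2)$. If $c_i=0$, then $\psi_i(t_{ij})\le a_i$. Hence $\Omega\le5\sum_ia_i$, and some $k\le J$ satisfies

$$\sum_i\psi_i(2^k\sigma_i)\ge\frac{4^k\Omega}{5(J+1)}.$$

Write $X=AA^\top$ and let $\xi=2^{k+1}A\varepsilon$. Here $\varepsilon$ is drawn from a symmetric, four-wise independent family of sign vectors of polynomial size. Since $\mathbb E(c_i^\top A\varepsilon)^4\le3\sigma_i^4$, Hölder's inequality gives $\mathbb E|c_i^\top\xi|\ge2^k\sigma_i$, as in [3]. By symmetry and Jensen's inequality,

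$$\mathbb E[f(x,\xi)]\ge\frac{4^k\Omega}{10(J+1)},\qquad\text{whereas}\qquad\mathbb E[y_0+\|\xi\|^2]\le21\cdot4^kR^2 .$$

If $\Omega>210(J+1)R^2$, some member of the family violates (SIP). If this happens for no radius, the conclusion holds with $\kappa=840(J+1)$. ∎

**Theorem 2.5.** *Let $\theta\ge1$. A conservative $O(\log n)$-approximation on bounded boxes, and a conservative $O(n)$-approximation on polytopes, can be computed in polynomial time.*

*Proof.* Fix $\delta>0$. For $u=\delta,2\delta,4\delta,\dots$, apply the ellipsoid method [12] to the constraints of (SIP) together with

$$y_0\ge\delta,\qquad Y\succeq\delta I,\qquad y_0+\operatorname{tr}Y\le u .$$

Work in the affine hull of $S$ and separate by Lemma 2.4. Every violation gives a valid cut, since $f$ is convex in $x$. Stop at the first point for which the lemma reaches its second conclusion. At that point $\Psi(x)\le\kappa u$.

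Suppose that $u\ge2\,\mathrm{OPT}+4(m+1)\delta$. Take a $\delta$-optimal point of (SIP), and add $2\delta$ to $y_0$ and $2\delta I$ to $Y$. On $S$ we have

$$|f(x,\xi)-f(x',\xi)|\le2^{\mathrm{poly}}\|x-x'\|(1+\|\xi\|^2),$$

so the feasible set contains a relative ball of radius $2^{-\mathrm{poly}}$. The method must therefore stop for this $u$. Thus it stops with $u\le4\,\mathrm{OPT}+8(m+1)\delta$, and we take $\delta=\epsilon/(8\kappa(m+1))$. ∎

## 3. Hardness of distributionally robust ERM

We first construct a moment problem that encodes satisfiability. We then apply it to complementarity problems, boxes and polytopes.

### 3.1. Encoding satisfiability in second moments

We use the following form of the PCP theorem, due to Petrank [19]. There are a constant $\gamma_0>0$ and a polynomial-time map from 3-SAT formulas to graphs with at least one edge, with two properties. A satisfiable formula gives a 3-colourable graph. For an unsatisfiable formula, every 3-colouring leaves at least a fraction $\gamma_0$ of the edges monochromatic.

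We mask the colouring as in zero-knowledge proof systems [10, 17]. Give each vertex $a$ a vector of variables $c_a\in\mathbb F_3^3$, whose sum represents its colour. Give each edge $ab$ its own variables

$$\sigma_1,\sigma_2,\sigma_3\in\{\pm1\}\subset\mathbb F_3,\qquad d^1,d^2,r^1,r^2,r^3\in\mathbb F_3^3 .$$

With the abbreviations $d^0=c_a-c_b$ and $d^3=(1,0,0)$, impose the nine constraints

$$r^j_i-r^j_{i+1}=d^j_i-\sigma_jd_i^{j-1}\qquad(i,j\in\{1,2,3\}), \tag{11}$$

where the index $i+1$ is cyclic. Each constraint involves at most six scalar variables.

**Lemma 3.1.** *If the formula is unsatisfiable, every assignment violates at least a fraction $\gamma:=\gamma_0/9$ of the constraints. If it is satisfiable, there is a random satisfying assignment whose law on the variables of any two constraints can be computed without knowing a colouring.*

*Proof.* If all nine constraints of an edge hold, summing over $i$ gives

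$$1=\sigma_1\sigma_2\sigma_3\sum_i(c_{a,i}-c_{b,i}).$$

The endpoints then have different colours. This proves the first claim.

Now fix a proper colouring. Choose each $c_a$ uniformly with the prescribed sum. For an edge with colour difference $\Delta\in\{\pm1\}$, choose the signs uniformly with product $\Delta$. Choose $d^1$ and $d^2$ uniformly with sums $\sigma_1\Delta$ and $\sigma_2\sigma_1\Delta$. For each $j$, the right-hand sides of (11) sum to zero, so there are three solutions $r^j$. Choose one uniformly. All choices use fresh randomness.

Given two constraints, pick indices $i^*$ and $j^*$ that neither uses as its $i$ and $j$, respectively. Over all vertices and edges, the variables $c_{a,i},d^1_i,d^2_i$ with $i\ne i^*$ and $\sigma_j$ with $j\ne j^*$ are independent and uniform. Given these, the vectors $r^j$ with $j\ne j^*$ are independent, and each is uniform on the solutions of the two equations (11) with $i\ne i^*$. This description covers every variable of the two constraints and does not involve the colouring. ∎

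Let $V_0$ be the set of constraints and let $L_0=\mathbb F_3^6$. Call $\ell\in L_0$ *legal* for $v\in V_0$ if it is a satisfying assignment of the variables of $v$, padded with zeros. Let $H\subset\mathbb R^{V_0\times L_0}$ be the subspace defined by the following equations.

- $z_{v\ell}=0$ whenever $\ell$ is not legal for $v$.
- The sum $\sum_\ell z_{v\ell}$ is the same for all $v$.
- For each variable $o$ and value $a$, the sum of $z_{v\ell}$ over the labels assigning $a$ to $o$ is the same for all $v$ containing $o$.

The next lemma allows entries in an arbitrary normed space, which is what makes it stable under tensor products. Dinur and Steurer [9] use a different vector-valued strengthening for a similar purpose.

**Lemma 3.2.** *There is a constant $\nu\in[1/2,1)$ with the following property. If the formula is unsatisfiable and elements $z_{v\ell}$ of a normed space $(E,|\cdot|)$ satisfy the equations of $H$, then*

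$$\sum_v\max_\ell|z_{v\ell}|^2\le\nu\sum_{v,\ell}|z_{v\ell}|^2.$$

*Proof.* Let $\bar z$ be the common sum $\sum_\ell z_{v\ell}$. Choose a legal label $\ell_v$ of maximal norm $m_v$, and put $e_v=\sum_{\ell\ne\ell_v}|z_{v\ell}|$. Then $m_v\le|\bar z|+e_v$.

Assign to each variable a value whose associated sum has norm at least $|\bar z|/3$. If this assignment violates $v$, it differs from $\ell_v$ at some variable. The sum associated with that variable omits $z_{v\ell_v}$, so $e_v\ge|\bar z|/3$. Lemma 3.1 gives $\sum_ve_v^2\ge\gamma|V_0||\bar z|^2/9$. Therefore

$$\sum_vm_v^2\le\Big(\frac{18}\gamma+2\Big)\sum_ve_v^2\le K\Big(\sum_{v,\ell}|z_{v\ell}|^2-\sum_vm_v^2\Big),$$

where $K=3^6(18/\gamma+2)$. Take $\nu=K/(K+1)$. ∎

For $t\ge1$, put $V=V_0^t$ and $L=L_0^t$. Write $z\in\mathbb R^{V\times L}$ in blocks $z_v\in\mathbb R^L$. Call $z$ a *labelling* if every block is a standard basis vector.

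**Proposition 3.3.** *Given a formula with $N$ clauses and an integer $t\ge1$, one can in time $N^{O(t)}$ either recognize the formula as unsatisfiable or construct a rational matrix $B$, with rows indexed by $V\times L$ and $\|B\|_F^2=|V|$, such that:*

*(i) if the formula is satisfiable, there is a finitely supported $\eta$ with $\mathbb E[\eta\eta^\top]\preceq I$ for which $B\eta$ is always a labelling;*

*(ii) if it is unsatisfiable, every $z$ in the range of $B$ satisfies $\sum_v\|z_v\|_\infty^2\le\nu^t\|z\|^2$.*

*Proof.* Use the description in Lemma 3.1 to compute a matrix $\Gamma$ whose entry at $(v\ell,v'\ell')$ is the probability that $v$ and $v'$ receive the labels $\ell$ and $\ell'$. For a satisfiable formula, $\Gamma$ is the second moment matrix of a random labelling in $H$. Thus we may report unsatisfiability unless $\Gamma$ is symmetric positive semidefinite, has trace $|V_0|$, and has range contained in $H$. Otherwise, factor $\Gamma^{\otimes t}=BB^\top$.

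For (i), let $z$ be the tensor product of $t$ independent copies of that random labelling. Then $\mathbb E[zz^\top]=BB^\top$. With $B^+$ denoting the pseudoinverse, $\eta=B^+z$ satisfies $B\eta=z$ and $\mathbb E[\eta\eta^\top]=B^+B\preceq I$.

For (ii), we prove the inequality on $H^{\otimes t}$ by induction, the case $t=1$ being Lemma 3.2. Let $(v',\ell')$ index the first $t-1$ factors and $(v,\ell)$ the last. For fixed $v'$, apply Lemma 3.2 to the vectors $(z_{v'\ell',v\ell})_{\ell'}$ with the maximum norm. This gives

$$\sum_v\max_{\ell,\ell'}z_{v'\ell',v\ell}^2\le\nu\sum_{v,\ell}\max_{\ell'}z_{v'\ell',v\ell}^2 .$$

Sum over $v'$ and apply the induction hypothesis for each fixed $(v,\ell)$. ∎

Note that $\mathbb E_P\|B\xi\|^2\le|V|$ for all $P\in\mathscr P$. Below we omit the immediate case in which the construction recognizes a formula as unsatisfiable.

### 3.2. Complementarity problems

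To detect labellings, we test each block against a random vector and use the central limit theorem, as in [5, 13]. Our test vectors have strongly skewed entries.

**Theorem 3.4.** *Fix a rational $\theta>0$, and consider (DRERM) with $S=\mathbb R^n_+$. Unless P = NP:*

*(i) no polynomial-time algorithm computes a $\rho$-bound for a constant $\rho<\max\{2,1/\theta\}$;*

*(ii) no polynomial-time algorithm computes a $\rho$-solution for a constant $\rho<\max\{9/8,1/\theta\}$.*

*Proof.* Fix a small rational $\varepsilon>0$. The integer $t$ will depend only on $\varepsilon$.

*The factor $2$.* Choose $p$ with $\mathbb E[(X_p)_+^2]\ge1-\varepsilon$, and let $a\in\mathbb R^L$ have independent entries distributed as $X_p$. There is $\delta>0$, independent of $L$, such that

$$\mathbb E[\langle a,z\rangle_+^2]\le(\tfrac12+\varepsilon)\|z\|^2+\delta^{-2}\|z\|_\infty^2\qquad\forall z\in\mathbb R^L. \tag{12}$$

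Indeed, along any sequence of unit vectors with $\|z\|_\infty\to0$, the Lindeberg theorem shows that $\langle a,z\rangle$ converges to a standard normal variable. Its fourth moments are bounded, so the left-hand side tends to $1/2$. This proves (12) when $\|z\|_\infty\le\delta\|z\|$ and $\delta$ is small. Otherwise, the last term alone suffices.

Choose $t$ with $\delta^{-2}\nu^t\le\varepsilon$. The vector $a$ is uniform on a multiset $\mathcal A$ of constant size. Use $n=|V||\mathcal A|$ coordinates and define

$$(D\xi)_{v,a}:=\langle a,(B\xi)_v\rangle,\qquad F(x,\xi):=\beta x-D\xi,\qquad\beta=\theta/2.$$

Then $\|D\|_F^2=n$.

For a satisfiable formula, the vector $\eta$ of Proposition 3.3 satisfies

$$\|(D\eta)_+\|^2\ge(1-\varepsilon)n. \tag{13}$$

By (5), $\mathrm{OPT}\ge(1-\varepsilon)n/2$. For an unsatisfiable formula, (12) and Proposition 3.3 give

$$\mathbb E_P\|(D\xi)_+\|^2\le(\tfrac12+2\varepsilon)n\qquad\forall P\in\mathscr P. \tag{14}$$

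Hence $\mathrm{OPT}\le\Psi(0)\le(\frac12+2\varepsilon)n/2$. The ratio of these two values tends to $2$ as $\varepsilon\to0$.

*The factor $1/\theta$, for $\theta<1$.* Choose $t$ with $2\nu^{t/2}\le\varepsilon$. Let $R(x)=R_1x+R_0$ be a rational affine map on $\mathbb R^{V\times L}$ with

$$\|R(x)\|^2=\Big(\frac{2|V|}\varepsilon\Big)^2\Big(\operatorname{dist}(x,\operatorname{range}B)^2+\sum_v\Big(\sum_\ell x_{v\ell}-1\Big)^2\Big).$$

For $(x,s)\ge0$, with $s$ scalar and $\beta=\theta/2$, define

$$F((x,s),\xi):=\big(\beta(x+\mathbf 1)-sR_1^\top\xi,\ \ s+\langle\xi,R(x)\rangle\big).$$

The random part of the matrix is skew-symmetric, so Assumption 1 holds.

For a satisfiable formula, take $s=0$ and let $x$ be a labelling in the range of $B$. The noise then vanishes. Each entry equal to one contributes $\theta^2/2$ to $f$, and the other entries contribute zero. Thus $\mathrm{OPT}\le\theta^2|V|/2$.

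For an unsatisfiable formula, consider

$$\underline\Psi(x,s):=f((x,s),0)+\tfrac14\|R(x)\|^2,$$

which is at most $\Psi(x,s)$ by (6). Suppose that $\underline\Psi(x,s)\le|V|$. Then every block sum of $x$ is within $\varepsilon$ of one, and $x$ is within $\varepsilon$ of its projection $z$ onto the range of $B$. Since $\|z\|\le\|x\|\le2\sqrt{|V|}$, Proposition 3.3 gives

$$\|x\|^2\le2\sum_v\|x_v\|_\infty\le2(\varepsilon+2\nu^{t/2})|V|\le4\varepsilon|V| .$$

The choice $y=(0,s)$ in (2) now yields

$$\underline\Psi(x,s)\ge\beta\sum_{v,\ell}x_{v\ell}-\tfrac12\|x\|^2\ge(\theta/2-3\varepsilon)|V|.$$

The final bound is trivial if $\underline\Psi(x,s)>|V|$, so it holds everywhere. The ratio of the two values tends to $1/\theta$. As $\underline\Psi$ is computable, a $\rho$-solution distinguishes the cases just as a $\rho$-bound does.

*The factor $9/8$.* We use Selman's self-reduction argument [20]. A *selector* takes two formulas and returns the satisfiable one whenever exactly one is satisfiable. Applying a selector to the two restrictions of a variable, one variable at a time, decides satisfiability.

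Given two formulas, construct $D^1,D^2$ as in the first part. Repeat their rows so that both have the same large number $n$ of rows. For $(x^1,x^2,s)\ge0$ and $\xi=(\xi^1,\xi^2)$, put

$$F:=\begin{pmatrix}\beta x^1-sD^1\xi^1\\ \beta x^2-(1-s)D^2\xi^2\\ \beta s+\langle D^1\xi^1,x^1\rangle-\langle D^2\xi^2,x^2\rangle\end{pmatrix}. \tag{15}$$

Again the random part of the matrix is skew-symmetric.

Suppose that only the first formula is satisfiable. By (14), the point $(0,0,1/3)$ has objective value at most

$$\frac n2\Big(\frac19+\frac49\Big(\frac12+2\varepsilon\Big)\Big)+\beta^2\le\frac n2\Big(\frac13+\varepsilon\Big)+\beta^2 .$$

Now apply (5) with $\eta^1$ from (13) and an independent symmetric $\eta^2$ of covariance $I$. Every point with $s\ge1/2$ has objective value at least

$$\frac n2\Big((1-\varepsilon)s^2+\frac12(1-s)^2\Big)\ge\frac n2\cdot\frac38(1-\varepsilon).$$

For $\rho<9/8$, small $\varepsilon$ and large $n$, a $\rho$-solution must therefore have $s<1/2$. In the same way, it has $s>1/2$ if only the second formula is satisfiable. This gives a selector. ∎

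**Remark 2.** Theorems 2.2 and 3.4 determine the threshold for bounds at every $\theta$, and the threshold for solutions when $\theta\le1/2$. Theorem 2.3 shows that the two thresholds differ when $\theta\ge1$, unless P = NP. There is no conflict, because computing $x^0$ does not require evaluating $\Psi(x^0)$.

### 3.3. Boxes and polytopes

For a polytope $S\subset\mathbb R^n_+$ containing $0$ and a vector $b\ge0$, put

$$h(\zeta):=\max_{y\in S}\{\langle\zeta-b,y\rangle-\tfrac12\|y\|^2\}.$$

Then $h\ge0$ and $h(0)=0$. The map $x\mapsto x+b-\zeta$ has $\theta=2$, and its regularized gap function is

$$\tfrac12\|x\|^2+\langle b-\zeta,x\rangle+h(\zeta). \tag{16}$$

**Lemma 3.5.** *Given a formula with $N$ clauses and an integer $k\ge1$, one can in time $N^{O(k)}$ either recognize it as unsatisfiable or construct such $S$ and $b$, a matrix $D$, and an integer $W\ge1$, such that:*

*(i) if the formula is satisfiable, some $P\in\mathscr P$ satisfies $\mathbb E_P[h(sD\xi)]\ge GW$ for all $s\ge1/2$;*

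*(ii) if it is unsatisfiable, every $P\in\mathscr P$ satisfies $\mathbb E_P[h(D\xi)]\le W$.*

*One can take $S$ to be a box with $G=k/576$, or a polytope with $G=2^k$.*

*Proof.* In both constructions, the distribution in (i) is that of the vector $\eta$ from Proposition 3.3, multiplied by an independent uniform sign.

*Boxes.* Choose $t=O(k)$ with $16k4^k\nu^t\le1$. For each scale $r\in\{2,4,\dots,2^k\}$, let $a\in\mathbb R^L$ have four-wise independent entries. Each entry takes the values $\pm4r$ with probability $1/(32r^2)$ each, and is zero otherwise. Evaluating polynomials of degree at most three over a binary field of size $2^{O(k)}$ realizes these laws on multisets $\mathcal A_r$ of a common size $A=2^{O(k)}$.

For every triple $(v,r,a)$ with $a\in\mathcal A_r$, create a coordinate with feasible interval $[0,r]$, entry $r$ of $b$, and noise $\zeta=\langle a,(B\xi)_v\rangle$. Put $W=9|V|A$.

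A coordinate contributes at least $r^2/2$ to $h$ when its noise is at least $2r$. In case (i), this occurs for a fraction $1/(32r^2)$ of the vectors $a$, for every $v$ and $r$. The total is at least $k|V|A/64=GW$.

For (ii), a coordinate contributes at most

$$r(\zeta-r)_+\le\min\{r|\zeta|,\ \zeta^2,\ \zeta^4/r^2\}.$$

Fix $z=B\xi$ and a block $v$, and put $\sigma=\|z_v\|$. Averaging over $a$ gives

$$\mathbb E_a[\zeta^2]=\sigma^2,\qquad\mathbb E_a[\zeta^4]\le3\sigma^4+16r^2\|z_v\|_\infty^2\sigma^2.$$

If $16\cdot4^k\|z_v\|_\infty^2\le\sigma^2$, the average contributions of all scales sum to at most

$$\sum_{r\le\sigma}r\sigma+\sum_{r>\sigma}\frac{4\sigma^4}{r^2}\le8\sigma^2.$$

Otherwise, they sum to at most $k\sigma^2\le16k4^k\|z_v\|_\infty^2$. Summing over $v$ and using Proposition 3.3, we obtain $h(D\xi)\le9A\|B\xi\|^2$. This proves (ii).

*Polytopes.* As in reductions to quadratic programming [2], use the polytope of consistent fractional labellings,

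$$S:=\Big\{y\in\operatorname{range}B\ \Big|\ y\ge0,\ \sum_\ell y_{v\ell}\le1\ \ \forall v\Big\},\qquad b=0,\qquad D=2B.$$

In case (i), $B\xi$ is a labelling with probability $1/2$. Choosing $y=B\xi$ on that event gives $\mathbb E_P[h(sD\xi)]\ge|V|/4$.

In case (ii), every $y\in S$ satisfies

$$\|y\|^2\le\sum_v\|y_v\|_\infty\le\sqrt{|V|\nu^t}\,\|y\|.$$

Hence $\mathbb E_P[h(D\xi)]\le2\nu^{t/2}|V|$. Let $W$ be the ceiling of this number. Since $|V|\ge9^t$ and $\nu\ge1/2$, we have $W\le4\nu^{t/2}|V|$. Choose $t=O(k)$ with $\nu^{-t/2}\ge16\cdot2^k$. ∎

**Theorem 3.6.** *The following hold for both $\rho$-bounds and $\rho$-solutions, already for convex instances with $\theta=2$.*

*(i) Unless P = NP, no constant factor is achievable in polynomial time on bounded boxes.*

*(ii) Under ETH, there is $c>0$ such that no polynomial-time algorithm achieves the factor $c\log n/\log\log n$ on bounded boxes, or the factor $n^{c/\log\log n}$ on polytopes.*

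*Proof.* Apply Lemma 3.5 and take $F=x+b-D\xi$. By (16), $\mathrm{OPT}=\sup_P\mathbb E_P[h(D\xi)]$. A $(G/4)$-bound therefore decides satisfiability.

For solutions, apply the lemma to two formulas. Taking products of copies driven by the same noise, we may assume that both instances have the same $W$. On $S^1\times S^2\times[0,1]$, use the map (15) with $\beta=1$, adding $b^1$ and $b^2$ to its first two components. Its gap function is a sum of three nonnegative terms, of which the first two have the form (16).

If only the first formula is satisfiable, the point $(0,0,0)$ has value at most $W$, while every point with $s\ge1/2$ has value at least $GW$. If only the second is satisfiable, the point $(0,0,1)$ has value at most $W+1/2$, while every point with $s\le1/2$ has value at least $GW$. Thus a $(G/4)$-solution gives a selector.

Taking $k$ to be a large constant proves (i). For (ii), take $k=\lceil\sqrt N\rceil$. The dimension satisfies $n\le N^{O(k)}$, and so $\log n/\log\log n=O(k)$. For small enough $c$, each stated factor is at most the corresponding $G/4$. Such an algorithm would decide 3-SAT in time $2^{O(\sqrt N\log N)}$, contrary to ETH. ∎

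**Remark 3.** The ambiguity set of [8, 15] also allows an uncertain mean. After normalization, it is given by $\|\mathbb E[\xi]\|\le r\le1$ and $\mathbb E[\xi\xi^\top]\preceq I$. Theorems 2.5, 3.4 and 3.6 remain valid for this larger set, because their upper estimates of $\Psi$ use only the second condition.

For $S=\mathbb R^n_+$ and $\theta\ge1$, the threshold for bounds is still $2$. Applying (4) and (6) at each admissible mean $\mu$, with covariance $I-\mu\mu^\top$, shows that

$$\max_{\|\mu\|\le r}\Big\{f(x,\mu)+\tfrac12\|C(x)\|_F^2-\tfrac12\|C(x)\mu\|^2\Big\}$$

lies between $\Psi(x)$ and $2\Psi(x)$. The expression in braces is convex in $x$ and, by (3), concave in $\mu$. Its maximum can therefore be minimized in polynomial time.

## 4. Concluding remarks

The tractability of DRERM depends on the feasible set as well as on convexity. For complementarity problems, the optimal factor for bounds is $\max\{2,1/(2\alpha\beta)\}$. In the convex case the NSDP of Hori et al. attains it, so no polynomial-time conservative reformulation has a better constant guarantee unless P = NP. Adding upper bounds on the variables raises the optimal factor to $\log n$, up to a factor $\log\log n$ under ETH.

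Three gaps remain. For convex complementarity problems, the threshold for solutions lies between $9/8$ and $1.99$, and we have not optimized the latter constant. For boxes, we do not know whether the factor $\log\log n$ can be removed. For polytopes, the lower bound $n^{c/\log\log n}$ does not match the upper bound $O(n)$.
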